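# The Sample Complexity of Equilibrium Selection in Potential Games with Noisy Rewards

Claude

*Autonomous unpublished manuscript*

***Abstract*—Leslie and Marden showed that log-linear learning selects potential maximisers under noisy rewards if players average enough samples before each decision. We determine how many samples are needed by any common rule that decides from fresh samples, for $n$ players with two actions each and a long-run loss of potential of at most $\varepsilon$ per player. The least expected number of samples per move is $\Theta(\varepsilon^{-2})$ for bounded rewards and $\Theta(\varepsilon^{-2}+\sqrt n/\varepsilon)$ for sub-Gaussian noise. Under Leslie and Marden's finite variance assumption it is $\Omega(2^{(1-\gamma)n})$, for any $\gamma>0$, once $\varepsilon$ is below a constant depending only on $\gamma$. Since $O(2^n)$ samples suffice for fixed $\varepsilon$, one move costs about as many samples as the game has joint actions. The smallest possible cap on the samples per decision is $\Theta(1/\varepsilon+n/\log(2+\varepsilon n))$. The main step is to show that a rule which roughly maximises every potential must be log-linear to exponential precision.**

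## I. Introduction

A distributed optimisation problem can often be written as a potential game [12] whose potential is the system objective. Log-linear learning [3] then comes with a guarantee that does not deteriorate as the system grows. With two actions each and temperature $\tau$, the long-run loss of potential is at most $\tau\log 2$ per player. Marden and Shamma [11] gave a version in which players respond only to their own rewards.

Leslie and Marden [9] allowed these rewards to be noisy, with finite variance. Their players average $N$ samples of each action before deciding, and potential maximisers are selected as $\tau\to0$ when $N$ grows exponentially in $1/\tau$. Ali, Coucheney and Coupechoux [2] reduced this to $O(\tau^{-3})$ for bounded noise. Both results fix the game before taking the limit. Maddux, Ouhamma and Kamgarpour [10] gave finite-time guarantees under perturbations that are exponentially small in the number of players. All of these are sufficient conditions. They leave open whether a better estimator or decision rule could work in games of every size with a fixed sampling effort.

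In this paper we answer that question for all rules which, like those of [2], [9], are shared by the players and base each decision on fresh samples. For a small fixed loss per player, the optimal cost depends on the number of players $n$ as follows.

| Noise | Expected samples per move |
|---|---|
| bounded | $\Theta(1)$ |
| sub-Gaussian | $\Theta(\sqrt n)$ |
| sub-exponential | $\Theta(n)$ |
| finite variance | $\Omega(2^{(1-\gamma)n})$ and $O(2^n)$ |

Here $\gamma$ tends to zero with the permitted loss. The lower bounds cover robust mean estimators and sequential tests. Even for bounded rewards, a rule must be prepared to take order $n/\log n$ samples in one decision. Averaging turns out to have the optimal exponent under finite variance, but it remains exponentially expensive for bounded rewards.

Several ingredients have precedents. The selected equilibrium is known to depend on the choice rule [4], [16]. Zhang, Cooper and De Sa [19] showed that the bias of an inexact minibatch Metropolis rule accumulates along a long path. They also gave an exact rule, which we adapt, and a quadratic batch size bound for exact rules. Chen, Chewi, Daskalakis and Rakhlin [6] used rare outliers to show that high-accuracy sampling requires light tails, and we use outliers in the same way.

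Those lower bounds concern exact or highly accurate sampling. We ask only for optimisation to constant accuracy, on a state space of diameter $n$. The new step, Proposition 1, is that this weak requirement already forces accuracy of nearly $2^{-n}$ in each decision.

## II. Problem statement and algorithms

There are $n$ players, and the joint action space is the cube $\mathcal A=\{0,1\}^n$. The utilities $U_i:\mathcal A\to[0,1]$ admit a potential $\phi$, so that $U_i(a')-U_i(a)=\phi(a')-\phi(a)$ whenever $a,a'$ differ only in coordinate $i$.

*Assumption (Noisy rewards):* A play of $a$ gives player $i$ an independent reward $U_i(a)+\xi$ with $\mathbb E\xi=0$. Its law may depend on $i$ and $a$, and is known only to lie in a given one of these classes:

- $\mathcal B$: the reward lies in $[0,1]$;
- $\mathcal W_\alpha$, for $\alpha>0$: $\mathbb E\xi^2\le1$ and $\mathbb E\exp(|\xi|^\alpha)\le3$;
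- $\mathcal M_q$, for $q\ge2$: $\mathbb E|\xi|^q\le1$.

Each class contains $\mathcal B$ and is contained in $\mathcal M_2$, which is the model of [9] after rescaling.

A *rule* is a randomised procedure that samples rewards from a player's current and alternative actions, halts almost surely, and decides whether to switch. It may sample adaptively, and may depend on $n$, the target accuracy and the noise class. It does not see the names of players or actions, and keeps nothing between revisions.

A *comparison* is a pair $e=(\mu,\nu)$ of laws in the class, for the current and alternative actions. Its reverse is $\bar e=(\nu,\mu)$, and $\Delta(e)$ is the mean of $\nu$ minus that of $\mu$. Let $p(e)$ be the probability of switching, and put
$$\psi(e)=\log\frac{p(e)}{p(\bar e)}$$
when both probabilities are positive. Noise-free log-linear learning has $\psi=\Delta/\tau$.

At each step a uniformly chosen player revises. Thus $P(a,a')=p(e)/n$ for adjacent $a,a'$, where $e$ is the comparison faced by the mover. This is the rare experimentation limit of [9]. If each player experiments there with probability $\omega$, the chain watched between experiments has kernel $I+\frac{n\omega}2(P-I)+O(\omega^2)$.

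A rule is *$\varepsilon$-selecting* if, in every such $n$-player game, every stationary distribution $\pi$ of $P$ satisfies
$$\mathbb E_\pi\phi\ge\max\phi-\varepsilon n. \tag{1}$$
In a fixed game, letting $\varepsilon\to0$ concentrates $\pi$ on the potential maximisers.

Let $T(e)$ be the expected number of samples in a revision, each revision being charged at least one. The *cost* of a rule is
$$C=\sup_{e:\,\Delta(e)\ge0}T(e)/p(e),$$
the worst expected number of samples spent to make a move that does not lower utility. Its *batch size* is the largest number of samples it can take in one revision. Write $C^*(n,\varepsilon)$ and $N^*(n,\varepsilon)$ for the infima of these quantities over $\varepsilon$-selecting rules.

We use three rules. In each, $D_1,D_2,\dots$ are independent copies of $D$, a reward from the alternative action minus one from the current action. Note that $\mathbb ED=\Delta$ and $\mathbb ED^2\le3$.

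> **Algorithm 1** Averaging [9]
>
> Fix $\tau,N$. Let $\bar D$ be the mean of $D_1,\dots,D_N$.
> Switch with probability $1/(1+\exp(-\bar D/\tau))$.

> **Algorithm 2** Poisson test (adapted from [19])
>
> Fix $\beta,B$, and set $\kappa=1/\max(2B,\beta)$ and $\lambda=\beta/\kappa$.
> Draw $K\sim\mathrm{Poisson}(\lambda)$.
> For $k\le K$, clip $D_k$ to $[-B,B]$, multiply it by $\kappa$ to get $y_k$, and keep $y_k$ with probability $(1-y_k)/2$.
> Switch with probability $\min\{1,\prod_{\text{kept}}(1+y_k)/(1-y_k)\}$.

> **Algorithm 3** Capped Poisson product (using the estimator of [17])
>
> Fix $\beta,B,M$. Draw $K\sim\mathrm{Poisson}(\beta)$, and stay if $K>M$.
> Otherwise switch with probability $(1+B)^{-M}\prod_{k\le K}(1+\min(D_k^+,B))$.

Constants in asymptotic notation may depend on $\alpha$, $q$ and $\gamma$, but not on $n$ or $\varepsilon$.

## III. Selection forces log-linear odds

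We start with a sufficient condition, obtained by a standard perturbation argument (compare [14]).

*Lemma 1:* If $\beta=2/\varepsilon$ and every comparison has $p(e)>0$ and $|\psi(e)-\beta\Delta(e)|\le2^{-n}$, then the rule is $\varepsilon$-selecting.

*Proof:* By the Markov chain tree theorem [15], $\pi(a)$ is proportional to the sum, over spanning trees directed towards $a$, of the product of their transition probabilities. Let $a^*$ maximise $\phi$. Moving the root of a tree from $a^*$ to $a$ multiplies its weight by $\exp\sum\psi$, the sum being along a path of fewer than $2^n$ edges. Hence
$$\log\pi(a)\le\log\frac{\pi(a)}{\pi(a^*)}\le\beta(\phi(a)-\phi(a^*))+1.$$
Average under $\pi$, whose entropy is at most $n\log2$. The loss is at most $(n\log2+1)/\beta\le\varepsilon n$. ∎

For the converse we build games edge by edge. Given $\phi$, label each directed edge $a\to a'$ of the cube by a comparison with $\Delta=\phi(a')-\phi(a)$, using the reverse comparison for $a'\to a$. Each pair (player, joint action) belongs to exactly one edge, so this specifies a game with potential $\phi$.

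Our default labels are the Bernoulli comparisons
$$b_d=\big(\mathrm{Ber}(\tfrac{1-d}2),\mathrm{Ber}(\tfrac{1+d}2)\big),\qquad |d|\le\tfrac12,$$
for which $\Delta(b_d)=d$ and $\bar b_d=b_{-d}$. Summing over finite sample sequences gives
$$p(b_d)=\sum_{u,v\ge0}c_{uv}(1+d)^u(1-d)^v,\qquad c_{uv}\ge0, \tag{2}$$
where $u+v$ is the number of samples taken. So the $p(b_d)$ are all positive or all zero. The latter would freeze the game $\phi=\frac12\sum_i a_i$, which violates (1) for $\varepsilon<1/2$.

In the game $\phi=d\sum_i a_i$ with Bernoulli labels and $d>0$, the loss per player is $d/(1+\exp\psi(b_d))$. An $\varepsilon$-selecting rule therefore has
$$\psi(b_d)\ge\log(d/\varepsilon-1)\qquad(\varepsilon<d\le\tfrac12). \tag{3}$$

Put $s(e)=\max(p(e),p(\bar e))$. Call $e$ *regular* if $|\Delta(e)|\le1/2$, both $p(e)$ and $p(\bar e)$ are positive, and the numbers $s(e)$ and $s(b_d)$, $|d|\le1/2$, lie within a factor $9^n$ of one another. We will verify regularity wherever it is used in Section IV.

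*Proposition 1:* For every $\gamma\in(0,1)$ there are $\varepsilon_0>0$ and $n_0$ with the following property. Consider any $\varepsilon$-selecting rule with $\varepsilon\le\varepsilon_0$ and $n\ge n_0$. Set $\beta=2\psi(b_{1/2})$ and $\eta=2^{-(1-\gamma)n}$. Then every regular comparison satisfies
$$|\psi(e)-\beta\Delta(e)|\le\beta\eta. \tag{4}$$

By Lemma 1, the exponent $1-\gamma$ cannot be raised above $1$. The proof uses a violation of (4) to build a long ridge along which the potential falls although the dynamics behave as if it were level. Play can then leave the maximiser along the ridge, and is trapped at an inferior peak.

The ridge is a thick version of a snake-in-the-box code [8], [18]. It needs the additional property (ii) below, which keeps the dynamics near it reversible whatever the rule.

*Lemma 2:* Fix $\gamma\in(0,1)$. There is $c>0$ such that for all large $n$ there exist integers $h\ge cn$ and $L\ge2^{(1-\gamma/2)n}$, a connected set $S\subset\mathcal A$, and a set $J$ of at least $8h$ coordinates vanishing on $S$, with the following property. Let $r(a)$ be the Hamming distance from $a$ to $S$, and let $\mathcal T=\{r\le3h\}$. There is a map $j:\mathcal T\to\{0,\dots,L\}$ such that

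(i) $j$ takes the values $1$ and $L$ on $S$;

(ii) if $a,a'\in\mathcal T$ are adjacent and $j(a)\ne j(a')$, then $|j(a)-j(a')|=1$ and $r(a)=r(a')$.

*Proof:* Let $H$ be binary entropy. Choose an integer $k$ and $\delta\in(0,1/2)$ with $(1-H(\delta))k/(k+3)>1-\gamma/2$. Put $m=\lfloor n/(k+3)\rfloor$ and $h=\lfloor\delta m/8\rfloor$. The Gilbert–Varshamov bound gives a code in $\{0,1\}^m$ with minimum distance at least $8h$ and at least $kQ$ words, where $Q=\lfloor2^{(1-H(\delta))m}/k\rfloor$.

List $\mathbb Z_Q^k$ as $w^0,w^1,\dots$ in Gray code order, so that $w^t$ and $w^{t+1}$ differ in a single coordinate $i_t$. Let $\sigma(w)=\sum_iw_i \bmod Q$ and $y_t=(i_t,w^t_{i_t})$. Using $*$ for a free entry, form the patterns of length $k+2$
$$\begin{aligned}
X_t&=(w^t,\ \sigma(w^t),\ *),\\
Y_t&=(w^t\text{ with entry }i_t\text{ replaced by }*,\ \sigma(w^t),\ y_t),\\
Z_t&=(w^{t+1},\ *,\ y_t),
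\end{aligned}$$
for $0\le t\le Q^k-2$, in the order $X_0,Y_0,Z_0,X_1,\dots$.

Call two patterns compatible if they agree wherever both are fixed. Consecutive patterns are compatible and have different free entries. No other distinct patterns are compatible, for the following reasons.

- Pairs of types $XX$, $ZZ$ and $XZ$ must have the same word $w$.
- If $X_u$ and $Y_t$ are compatible, then $w^u$ and $w^t$ agree off $i_t$ and have the same sum, so $u=t$.
- If $Y_t$ is compatible with $Y_u$ or $Z_u$, then $y_t=y_u$. So $i_t=i_u$, and $w^t,w^u$ agree both at and off this coordinate. Again $u=t$.

Each entry uses at most $kQ$ symbols. Replace symbols by distinct codewords, replace $*$ by a free block of $m$ bits, and set the remaining $n-(k+2)m\ge8h$ coordinates, which form $J$, to zero. This gives subcubes $S_1,\dots,S_{L+1}$ with $L=3Q^k-4\ge2^{(1-\gamma/2)n}$ for large $n$. Non-consecutive subcubes are at distance at least $8h$, and $S_t\cap S_{t+1}$ is a single point $z_t$. The points $z_t,z_{t+1}$ are distinct, so they hold different codewords in the free block of $S_{t+1}$.

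Let $S=S_1\cup\dots\cup S_L$. Suppose $a$ is within $3h+1$ of $S_t$, with $t\le L$. Set $j(a)=t$ if $a$ and $z_t$ differ in fewer than $4h$ places of the free block of $S_t$, and $j(a)=t-1$ otherwise.

This definition is consistent. Two subcubes within $3h+1$ of $a$ must be consecutive, say $S_t$ and $S_{t+1}$. The free block of each is fixed on the other, so $a$ is within $3h+1<4h$ of $z_t$ on both blocks. It is therefore more than $4h$ from $z_{t+1}$ on the free block of $S_{t+1}$, and both definitions give $j(a)=t$. In particular $j(z_t)=t$, which proves (i).

For (ii), let $S_t$ be nearest to $a$. Both $j(a)$ and $j(a')$ can be computed from $S_t$. If they differ, they are $t-1$ and $t$, and the flipped bit is free in $S_t$. Hence $r(a')\le r(a)$, and symmetry gives equality. ∎

*Proof of Proposition 1:* Put $W=\psi(b_{1/2})=\beta/2$. By (3) we can make $W$ as large as we like by reducing $\varepsilon_0$. We take $n$ large throughout, and write $\mathbf 1$ for the all-ones joint action.

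*Step 1: a coarse bound.* We claim that every comparison $g$ with $|\Delta(g)|\le1/2$ and $p(g),p(\bar g)>0$ satisfies
$$|\psi(g)|\le16W. \tag{5}$$
Otherwise, after reversal, $\psi(g)>16W$. Let $k=\lceil n/8\rceil$. Label the edges that increase $|a|=\sum_i a_i$ by $\bar g$ when they start at $|a|<k$, and by $b_{1/2}$ otherwise. This is a potential game with a reversible chain.

For $|a|\ge k$ we have $\pi(a)/\pi(0)\le\exp(nW-k\psi(g))\le\exp(-nW)$. Thus $\pi(|a|<k)\ge1/2$. On that set $\phi(\mathbf 1)-\phi(a)\ge n/2-k\ge n/4$, contradicting (1).

*Step 2: a descent that the rule does not detect.* Suppose a regular $e$ violates (4). After reversal, $\psi(e)-\beta\Delta(e)>\beta\eta$. Take the objects of Lemma 2. Starting from $F_0=2h$ and $G_0=0$, define for $1\le t\le L$
$$e_t=\begin{cases}b_0&\text{if }F_{t-1}<1,\\ e&\text{if }F_{t-1}\ge1,\ |G_{t-1}|\le W,\\ b_{-1/2}&\text{if }F_{t-1}\ge1,\ G_{t-1}>W,\\ b_{1/2}&\text{if }F_{t-1}\ge1,\ G_{t-1}<-W,\end{cases}$$
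and put $F_t=F_{t-1}+2\Delta(e_t)$ and $G_t=G_{t-1}+\psi(e_t)$.

By (5), $|G_t|\le17W$, and $e$ is used at least once in every 17 steps until $F$ drops below 1. The quantity $F_t-G_t/W$ falls by more than $2\eta$ at each use of $e$, and is otherwise constant. Hence $F_t\le2h+17\le3h-2$ for all $t$. Since $\eta L\ge2^{\gamma n/2}$ and $h\le n$, we also have $F_L<1$.

*Step 3: the game.* Let $V(a)=F_{j(a)}-r(a)$ on $\mathcal T$, and $V=-\infty$ elsewhere. By (ii), $V$ changes by at most 1 along edges of $\mathcal T$. Also $V\le-2$ where $r=3h$. Define
$$\phi(a)=\tfrac12V(a)^++\tfrac12\big(h-\operatorname{dist}(a,\mathbf 1)\big)^+,\qquad\Omega=\{V\ge1\}.$$
Points within $h+1$ of $\mathbf 1$ have $r\ge7h-1$, because of the coordinates in $J$. The two terms therefore have well separated supports, and $\phi$ changes by at most $1/2$ along any edge.

Every neighbour of a point of $\Omega$ lies in $\mathcal T$ and has $V\ge0$. Give label $e_t$ to each edge that touches $\Omega$ and takes $j$ from $t-1$ to $t$. By (ii), $\phi$ increases by exactly $\Delta(e_t)$ along it. Give every remaining edge the Bernoulli label matching its increment of $\phi$.

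An edge touching $\Omega$ on which $j$ is constant has label $b_0$ or $b_{\pm1/2}$, according to the change in $r$. So on all edges touching $\Omega$, detailed balance holds for the weights
$$w(a)=\exp\big(G_{j(a)}-Wr(a)\big). \tag{6}$$
Let $s^*$ be the supremum of $s(e)$ and the $s(b_d)$. By regularity and (5), every switching probability in the game lies in $[\rho s^*,s^*]$, where $\rho=9^{-n}\exp(-16W)$. In particular the chain is irreducible.

*Step 4: $\Omega$ has little mass.* Let $\operatorname{esc}(x,Y)$ be the probability that the chain started at $x$ reaches $Y$ before returning to $x$. We use two standard facts [1, Chs. 2–3]. First,
$$\pi(x)\operatorname{esc}(x,\{y\})=\pi(y)\operatorname{esc}(y,\{x\}). \tag{7}$$
Second, suppose the conductances $w(a)P(a,a')$ are symmetric on the edges touching a set $\Lambda\ni x$. Then $w(x)\operatorname{esc}(x,\Lambda^c)$ is the effective conductance from $x$ to $\Lambda^c$. It is at least the smallest conductance on an exit path divided by the length of that path, and at most the total conductance of the edges leaving $\Lambda$.

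Fix $x\in\Omega$. Follow a shortest path to $S$, and then a path in $S$ to a point with $j=L$, which is outside $\Omega$. Erase loops and stop on first leaving $\Omega$. Along this path $r\le r(x)$, so (6) gives $w\ge w(x)\exp(-34W)$. Therefore
$$\operatorname{esc}(x,\Omega^c)\ge2^{-n}\exp(-34W)\,\rho s^*/n. \tag{8}$$

Next take $y\notin\Omega$, with $u$ zeros in $J$ and $v$ other zeros. Consider the $u!\,v!$ increasing paths from $y$ to $\mathbf 1$ that raise the coordinates in $J$ first. Raising such a coordinate increases $r$ by 1, so by (ii) it lowers $V$ by at least 1 while in $\mathcal T$. Once $J$ is full the path stays outside $\mathcal T$. These paths thus avoid $\Omega$, and have $V<-1$ from their third vertex onwards.

At a vertex with $V<-1$, the first term of $\phi$ vanishes on all neighbours. If its distance to $\mathbf 1$ exceeds $h$, all its edges have label $b_0$. If the distance is below $h$, edges towards $\mathbf 1$ have label $b_{1/2}$ and the others have $b_{-1/2}$. In both cases the next jump follows a given edge towards $\mathbf 1$ with probability at least $1/n$. At the at most three remaining vertices of a path this probability is at least $\rho/n$. Since $u!/n^u\ge\exp(-n)$,
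$$\mathbb P_y(\text{reach }\mathbf 1\text{ before }\Omega)\ge\rho^3\,\frac{u!\,v!}{n^{u+v}}\ge\rho^3\exp(-2n). \tag{9}$$

Finally, on edges touching the ball $\{\operatorname{dist}(\cdot,\mathbf 1)<h\}$, detailed balance holds for the weights $\exp(-W\operatorname{dist}(a,\mathbf 1))$. To reach $x$ the chain must leave this ball, so
$$\operatorname{esc}(\mathbf 1,\{x\})\le2^ns^*\exp(-Wh). \tag{10}$$

The product of the bounds (8) and (9) is a lower bound on $\operatorname{esc}(x,\{\mathbf 1\})$. Using (7) and (10), and summing over $x\in\Omega$,
$$\pi(\Omega)\le n\,8^n\rho^{-4}\exp(2n+34W-Wh)\le\exp\big(14n-W(h-98)\big).$$
As $h\ge cn$, this is at most $1/2$ once $W\ge30/c$ and $n$ is large.

Now $\max\phi\ge F_1/2\ge h-1/2$, whereas $\phi\le h/2$ outside $\Omega$. The loss is thus at least $(h-1)/4$, which contradicts (1) when $\varepsilon_0<c/8$. ∎

We record one consequence. If the $b_d$ are regular and $\eta\le\varepsilon\le\varepsilon_0$, then (3) and (4) give $\log3\le\psi(b_{4\varepsilon})\le5\beta\varepsilon$. Hence
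$$\beta\ge1/(5\varepsilon). \tag{11}$$

## IV. The number of samples needed

We now turn Proposition 1 into bounds on sampling, starting with the cost of a move.

*Proposition 2:* Fix a noise class and $\gamma\in(0,1)$. There are $\varepsilon_0>0$ and $n_0$ such that, for all $\varepsilon\le\varepsilon_0$ and $n\ge n_0$:

(a) for $\mathcal B$, $\;C^*=\Theta(\varepsilon^{-2})$;

(b) for $\mathcal W_\alpha$, $\;C^*=\Theta(\varepsilon^{-2}+n^{1/\alpha}/\varepsilon)$;

(c) for $\mathcal M_q$,
$$\Omega\Big(\varepsilon^{-2}+\varepsilon^{-1}2^{(1-\gamma)n/(q-1)}\Big)\le C^*\le O\Big(\varepsilon^{-2}+\varepsilon^{-1}(2^n/\varepsilon)^{1/(q-1)}\Big).$$

*Proof:* Consider an $\varepsilon$-selecting rule of finite cost $C$.

*The term $\varepsilon^{-2}$.* Let $d=4\varepsilon$. Each sample contributes at most $d^2$ to the relative entropy of a revision under $b_0$ with respect to one under $b_{\pm d}$. The chain rule and data processing (as in [7]) give
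$$\mathrm{kl}\big(p(b_0),p(b_{\pm d})\big)\le T(b_0)d^2\le Cp(b_0)d^2,$$
where $\mathrm{kl}$ is binary relative entropy. Since $\mathrm{kl}(u,v)\ge u\log(u/v)-u+v$, both ratios $z=p(b_{\pm d})/p(b_0)$ satisfy $z-1-\log z\le Cd^2$. By (3), one of them lies outside $(3^{-1/2},3^{1/2})$, and for it $z-1-\log z>1/10$. Thus $C\ge1/(160\varepsilon^2)$.

*The term due to the tails.* Put $x=4\eta$ and
$$B=\big(\tfrac12\log(1/x)\big)^{1/\alpha}\ \text{ for }\mathcal W_\alpha,\qquad B=(2x)^{-1/(q-1)}\ \text{ for }\mathcal M_q.$$
For large $n$ we have $1\le B\le1/x$. We must show that $C=\Omega(B/\varepsilon)$.

If $\varepsilon<\eta$ this follows from the previous bound, so let $\varepsilon\ge\eta$. Then $B/\varepsilon\le4^n$, so we may assume $C\le9^n$. This gives $9^{-n}\le s(e)\le1$ for every comparison. Put $\theta=x/B$. We may also assume $\theta C\le1/2$, since otherwise $C>B/(8\eta)\ge B/(8\varepsilon)$.

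Let $\mu$ and $\nu$ be the point masses at $1/2$ and $1/2-x$. Let $\nu'$ be the law of $1/2-x+B\cdot\mathrm{Ber}(\theta)$, which has mean $1/2$ and variance at most $xB\le1$. It belongs to the class, because in the two respective cases
$$\mathbb E\exp(|\xi|^\alpha)\le\exp(1)+\sqrt x\le3,\qquad \mathbb E|\xi|^q\le x^q+xB^{q-1}\le1.$$
Set $e=(\mu,\nu)$ and $e'=(\mu,\nu')$, so that $\Delta(e)=-x$ and $\Delta(e')=0$.

Couple revisions under $e$ and $e'$ until the first outlier is drawn from $\nu'$. The expected number of outliers under $e'$ is at most $\theta T(e')$, so
$$|p(e)-p(e')|\le\theta T(e')\le\theta C\,p(e').$$
The same holds for the reversed comparisons, since $\Delta(\bar e')=0$. Hence $e$ and $e'$ are regular, and
$$|\psi(e)-\psi(e')|\le\log\frac{1+\theta C}{1-\theta C}\le3\theta C.$$
Proposition 1, however, gives $\psi(e')-\psi(e)\ge\beta(x-2\eta)=\beta x/2$. With (11), we obtain $C\ge\beta B/6\ge B/(30\varepsilon)$.

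*Upper bounds.* We use Algorithm 2, now with $\beta=2/\varepsilon$. Let $\Delta_B$ be the mean of $D$ clipped to $[-B,B]$. Choose $B$ so that
$$\beta|\Delta_B-\Delta|\le\beta\,\mathbb E(|D|-B)^+\le2^{-n-1} \tag{12}$$
for all comparisons. For $\mathcal B$ take $B=1$. For $\mathcal W_\alpha$, the bound $\mathbb P(|D|>1+2t)\le6\exp(-t^\alpha)$ allows $B=O((n+\log(1/\varepsilon))^{1/\alpha})$. For $\mathcal M_q$, the bound $\mathbb E|D|^q\le3^q$ allows $B=O((2^n/\varepsilon)^{1/(q-1)})$.

The kept points form a Poisson process with intensity $\frac\lambda2(1-y)$ times the law of $y=y_1$. Therefore
$$p(e)=\exp\Big(-\frac\lambda2(1-\mathbb Ey)\Big)\sum_{k\ge0}\frac{(\lambda/2)^k}{k!}\,\mathbb E\min\Big\{\prod_{i\le k}(1-y_i),\prod_{i\le k}(1+y_i)\Big\}.$$
Reversal replaces $y$ by $-y$ and leaves the sum unchanged. So $\psi=\lambda\mathbb Ey=\beta\Delta_B$, and the rule is $\varepsilon$-selecting by Lemma 1.

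It remains to bound $p(e)$ from below when $\Delta(e)\ge0$. Let $\ell(y)=\log\frac{1+y}{1-y}$ and $Y=\sum_{\text{kept}}\ell(y_k)$. For $|y|\le1/2$ we have $|\ell(y)|\le3|y|$ and $(1-y)\ell(y)\ge2y-4y^2$. Moreover $\lambda\mathbb Ey\ge-1$ and $\lambda\mathbb Ey^2\le3\beta\kappa\le3$. Thus
$$\mathbb EY=\tfrac\lambda2\mathbb E[(1-y)\ell(y)]\ge-7,\qquad\operatorname{Var}Y=\tfrac\lambda2\mathbb E[(1-y)\ell(y)^2]\le25.$$
Jensen's inequality gives $p(e)=\mathbb E\exp(-Y^-)\ge\exp(-12)$. Since $T(e)\le1+2\lambda$, the cost is $O(\beta^2+\beta B)$. In (b), the contribution of $\log(1/\varepsilon)$ is absorbed by $\varepsilon^{-2}$. ∎

Algorithm 2 takes a random number of samples with no upper limit. The next result gives the smallest limit that can be imposed. It also treats *automata*, which have finite working memory but may sample for arbitrarily long. An automaton starts each revision at a random state or verdict. In each state it samples one of the two actions, and then moves to a state or verdict with probabilities depending on the reward.

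*Proposition 3:* There are $\varepsilon_0>0$ and $n_0$ such that, for each noise class, $\varepsilon\le\varepsilon_0$ and $n\ge n_0$,
$$N^*(n,\varepsilon)=\Theta\Big(\frac1\varepsilon+\frac n{\log(2+\varepsilon n)}\Big).$$
For $\mathcal B$, the least number of states of an $\varepsilon$-selecting automaton has the same order.

*Proof: Lower bounds.* Let $\mathcal P_k$ be the set of nonzero polynomials of the form (2) with $u+v\le k$. For $f\in\mathcal P_k$ and $|d|\le1/2$,
$$2^{-k}\le\frac{f(d)}{f(0)}\le(3/2)^k,\qquad\Big|\log\frac{f(d)}{f(-d)}\Big|\le3k|d|. \tag{13}$$

A rule of batch size $k$ has $p(b_d)\in\mathcal P_k$. An automaton with $M$ states gives a rational function, as in [13]. To see its form, delete the unreachable states. By the forest formula [15], an absorption probability is the weight of those spanning forests rooted at the verdicts that lead from the initial state to the given verdict, divided by the weight of all such forests. Each weight is a product of at most $M$ factors $c(1+d)+c'(1-d)$ with $c,c'\ge0$. So $p(b_d)$ is a ratio of members of $\mathcal P_M$, and in this case we put $k=2M$.

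In both cases $\psi(b_d)=\log(f(d)/f(-d))$ for some $f\in\mathcal P_k$, and the $p(b_d)$ are within a factor $3^k$ of one another. Taking $d=4\varepsilon$ in (3) and (13) gives $k\ge1/(12\varepsilon)$.

If $k>n$ we are done. Otherwise the $b_d$ are regular, and we apply Proposition 1 with $\gamma=1/2$. Here $\varepsilon\ge1/(12n)\ge\eta$, so (11) holds. Also $\delta:=\beta\eta\le3n2^{-n/2}\le1$ by (13).

Thus $f(d)/f(-d)$ approximates $\exp(\beta d)$ to within a factor $\exp(\pm\delta)$. The limits of rational approximation to the exponential are classical [5]; we give a direct estimate that is uniform in $\beta$. Put $\zeta=1/(4k+2)$, $z=\exp(\beta\zeta)$ and
$$u_i=\frac{f(i\zeta)}{f(0)},\qquad v_i=z^i\,\frac{f(-i\zeta)}{f(0)}.$$
Then $|u_i-v_i|\le2\delta(3/2)^k$ for $0\le i\le2k+1$.

If $X$ is the shift on sequences, then $(X-1)^{k+1}u=0$ and $(X-z)^{k+1}v=0$. Expand
$$(z-1)^{2k+1}=\big((X-1)-(X-z)\big)^{2k+1}$$
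by the binomial theorem, and apply it to $u$ at index $0$. Terms containing $(X-1)^{k+1}$ vanish. All other terms annihilate $v$, so in them we may replace $u$ by $u-v$. Since $u_0=1$,
$$(z-1)^{2k+1}\le(z+3)^{2k+1}\cdot2\delta(3/2)^k.$$
Using $z-1\ge\beta\zeta$, (11) and $k\le n$,
$$\frac{2^{n/2}}{6n}\le\frac1{2\delta}\le(3/2)^k\Big(1+\frac{8(2k+1)}\beta\Big)^{2k+1}\le(3/2)^k(1+120\varepsilon n)^{3k}.$$
Hence $k=\Omega(n/\log(2+\varepsilon n))$.

*Upper bounds.* Take $\beta=2/\varepsilon$, $\lambda=3\beta$, $l=\log(2+n/\lambda)$ and $M=\lceil\max(8\lambda,10n/l)\rceil$. Then $M$ has the required order. We have $\log(M/\lambda)-1\ge l/4$. This is immediate for $l\le4$, and for $l>4$ it follows from $n/\lambda\ge\exp(l)/2$. The Chernoff bound gives
$$\mathbb P(\mathrm{Poisson}(\lambda)>M)\le\exp(-Ml/4)\le2^{-n-2}. \tag{14}$$

Run Algorithm 3 with $B$ satisfying (12). Its batch size is $2M$. With $w(e)=\mathbb E\min(D^+,B)\le2$,
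$$p(e)=(1+B)^{-M}\exp(\beta w(e))\;\mathbb P\big(\mathrm{Poisson}(\beta+\beta w(e))\le M\big).$$
Since $w(e)-w(\bar e)=\Delta_B$, the bounds (12) and (14) give $|\psi-\beta\Delta|\le2^{-n}$, and Lemma 1 applies.

For the automaton, draw $K\sim\mathrm{Poisson}(\beta)$ and stay if $K>M$. Otherwise count down from $K$. At each positive count, sample the alternative action, continue with probability equal to the reward, and otherwise stay. Switch on reaching zero. If the alternative has mean $v$, then
$$p=\exp(\beta(v-1))\,\mathbb P(\mathrm{Poisson}(\beta v)\le M),$$
and Lemma 1 applies again. ∎

These upper bounds hold for every $n$. In a fixed game with finite variance noise, $O(1/\tau)$ samples per revision therefore suffice at temperature $\tau=1/\beta$, in place of the exponential number in [9]. However, Algorithm 3 rarely moves. Proposition 2(c) shows that in large games no rule with small batches can avoid this.

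Finally we locate averaging among all rules.

*Proposition 4:* For every $\gamma\in(0,1)$ there are $\varepsilon_0>0$ and $n_0$ such that, if Algorithm 1 is $\varepsilon$-selecting for $\mathcal B$ with $\varepsilon\le\varepsilon_0$ and $n\ge n_0$, then $N=\Omega(2^{(1-\gamma)n})$, whatever the value of $\tau$. Conversely, it is $\varepsilon$-selecting for $\mathcal M_2$ when $\tau=\varepsilon/2$ and $N\ge6\cdot2^n\tau^{-2}\exp(1/\tau)$.

*Proof:* Here $p(e)+p(\bar e)=1$ and $p>0$, so every comparison with $|\Delta|\le1/2$ is regular. Let $\beta$ be as in Proposition 1. By (3) and (13), $4\le\beta\le6N$. Noise-free comparisons have $\psi=\Delta/\tau$, so (4) at $\Delta=1/2$ gives $\beta/2\le1/\tau\le2\beta$.

Let $e$ compare the constant reward $1/2-\tau$ with $\mathrm{Ber}(1/2)$. Its noise-free counterpart has $\psi=1$, so (4) gives $1-\psi(e)\le2\beta\eta$. Under $e$ we have $\bar D=\tau+Z$, where $Z$ is symmetric, $\mathbb EZ^2=1/(4N)$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By symmetry,
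$$\tanh\frac{\psi(e)}2=2p(e)-1=\mathbb E\,\frac{\sinh1}{\cosh1+\cosh(Z/\tau)}.$$
The last fraction equals $\tanh(1/2)$ at $Z=0$ and decreases in $|Z|$. The Paley–Zygmund inequality gives $\mathbb P(Z^2\ge1/(8N))\ge1/12$. Hence $1-\psi(e)=\Omega(\min(1,\beta^2/N))$, and
$$\eta=\Omega\big(\min(1/\beta,\beta/N)\big)=\Omega(1/N).$$

For the converse, $\operatorname{Var}\bar D\le2/N$, so by Taylor's theorem $p(e)$ is within $1/(N\tau^2)$ of its noise-free value. That value is at least $\exp(-1/\tau)/2$. It follows that $|\psi-\Delta/\tau|\le6\exp(1/\tau)/(N\tau^2)\le2^{-n}$, and Lemma 1 applies. ∎

## V. Conclusion

We have determined the sampling effort that equilibrium selection requires under noisy rewards. The bounds match up to constants for the batch size and for the cost under light tails. Under moment assumptions they match in the exponent as $\varepsilon\to0$. Bounded rewards admit a cost per move that is independent of the number of players. A variance bound alone forces a cost comparable, on the exponential scale, to the number of joint actions, whichever estimator is used.

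The lower bounds are worst-case over potential games. They concern a common rule, applied by one player at a time, that discards its samples after each decision. They do not cover player-specific rules or estimates carried between revisions. A design that scales under heavy-tailed noise must therefore use one of these freedoms, allow joint revisions, or exploit further structure in the game.
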